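# On the Price of Short Memory in Scaled Methods for Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The scaled single call Extra Gradient method with negative momentum of Beznosikov, Alanov, Kovalev, Takáč and Gasnikov is known to converge on strongly convex–strongly concave problems with condition number $\kappa$ when the averaging parameter of its preconditioner satisfies $1-\beta=O(1/\kappa)$. We find how far this guarantee can be extended. With exact gradients and the best constant parameters, the worst-case number of iterations per digit of accuracy is of order $\kappa+\kappa^{3/2}\sqrt{1-\beta}$ until $1-\beta$ reaches order $\kappa^{-1/3}$. There it jumps from $\kappa^{4/3}$ to $\kappa^2$, where it stays for all smaller $\beta$. The lower bounds cover every stepsize, momentum and refresh probability, and they hold for the actual OASIS and AdaHessian preconditioners. Adding the momentum to the extrapolation step removes the jump. If the momentum point is also refreshed periodically rather than at random, the complexity is $O(\kappa\log\kappa)$ for every $\beta$.

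## 1 Introduction

We study the saddle point problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y).\tag{1}$$

Scaled methods for (1) divide each coordinate of the gradient by a moving average of gradient or curvature statistics. With averaging parameter $\beta$, this average remembers about $1/(1-\beta)$ iterations.

Beznosikov et al. [1] analyze such methods using only the boundedness of the averaged statistics. Their Algorithm 2 combines the single call scheme of Popov [2] with a negative momentum that pulls the iterate towards a randomly refreshed past iterate, which we call the *anchor*. Its linear rate [1, Corollary 3] requires a memory at least of order $\kappa$, whereas in practice $\beta$ is fixed in advance. The momentum does not improve their estimates.

We ask what this method can achieve for a *given* $\beta$ when all its other parameters are free.

### 1.1 Our contribution and related works

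**Tight complexity.** We prove matching lower and upper bounds in $\kappa$, $\beta$ and the accuracy (Table 1). In the momentum range considered in [1], memory of order $\kappa$ is necessary. With a rarely refreshed anchor, the same algorithm converges linearly for every $\beta$, without any assumption that the iterates are bounded. Thus negative momentum has a provable benefit here.

**A jump.** Near $1-\beta=\kappa^{-1/3}$, shortening the memory by a constant factor multiplies the optimal complexity by order $\kappa^{2/3}$.

**Random versus periodic refresh.** In variance reduction, a coin flip can replace an outer loop at no cost in complexity [3, 4]. Here it has a polynomial cost. For fixed $\beta$ and momentum in both steps, the coin gives $\Theta(\kappa^{3/2})$ and the loop gives $O(\kappa\log\kappa)$.

**Table 1.** Worst-case complexity divided by $\log(1/\varepsilon)$. The scalings lie in $[e,\Gamma]$ with $\Gamma/e\ge100$ fixed, $\eta$ is the momentum, and $p$ is the refresh probability.

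| Method | Range of $1-\beta$ | Complexity | Reference |
|---|---|---|---|
| Algorithm 2 of [1], $\eta\le ep$ | $\le c/\kappa$ | $O(\kappa)$ | [1] |
| Algorithm 2 of [1], $\eta\le ep$ | $\ge C/\kappa$ | diverges | Corollary 1 |
| Algorithm 2 of [1], best tuning | $\le c\kappa^{-1/3}$ | $\Theta(\kappa+\kappa^{3/2}\sqrt{1-\beta})$ | Theorem 2, Corollary 3 |
| Algorithm 2 of [1], best tuning | $\ge C\kappa^{-1/3}$ | $\Theta(\kappa^2)$ | Theorem 2, Corollary 3 |
| Momentum in both steps | any | $\Theta(\kappa+\kappa^{3/2}\sqrt{1-\beta})$ | Theorem 2, Corollary 3 |
| Both steps, periodic refresh | any | $O(\kappa\log(2+\kappa(1-\beta)))$ | Corollary 3 |

**Closest results.** Classical variable metric theory assumes summable one-sided changes of the metric [5, 6], which a fixed $\beta$ does not ensure. Negative momentum for games was proposed in [7]; see [8] for recent work. Zhang and Wang [9] proved a local complexity $\Theta(\kappa^{3/2})$ for unscaled descent–ascent with negative momentum. Their obstruction disappears once extrapolation is used, while ours holds with extrapolation and comes from the moving metric. Feng, Ou and Wang [10] show that smaller momentum helps the local convergence of Adam in games. We know of no earlier lower bound for the algorithm of [1].

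**Borrowed ideas.** Alacaoglu and Malitsky [4] use an anchor in both steps of an unscaled method. Our upper bounds treat the algorithm as an inexact proximal point method [11], as in Catalyst schemes [12]. One of our two unstable examples is a discrete form of classical parametric resonance [13].

## 2 Problem Setup and Assumptions

Let $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$. Gradients are exact throughout.

**Assumption 1.** The operator $F$ is $L$-Lipschitz, and $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ for all $z,z'$, where $\mu>0$ and $\kappa=L/\mu\ge2$. Its zero is $z^*$.

The next assumption is the scaling model of [1, Lemma 1] with constant $\beta\in[0,1)$, initialized at the first statistic. As there, $e\in(0,\Gamma]$ is a clipping level.

**Assumption 2.** The matrices $H_t$ are diagonal, have entries in $[-\Gamma,\Gamma]$, and may depend on the history before iteration $t$. We set $D_0=H_0$, use one of the rules

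$$D_t^2=\beta D_{t-1}^2+(1-\beta)H_t^2\qquad\text{or}\qquad D_t=\beta D_{t-1}+(1-\beta)H_t,\tag{2}$$

and put $(\hat D_t)_{ii}=\max\{e,|(D_t)_{ii}|\}$.

All results hold for either rule. Write $\delta=1-\beta$ and $\chi=\Gamma/e$. In one step, the entries of $\hat D_t^2$ change by at most $\delta\Gamma^2$ under the first rule, and those of $\hat D_t$ by at most $2\delta\Gamma$ under the second. Hence

$$eI\preceq\hat D_t\preceq\Gamma I,\qquad\|\hat D_{t+1}-\hat D_t\|\le2\chi^2\delta e.\tag{3}$$

## 3 Limits of Scaled Methods

For $s=0$, the following method is Algorithm 2 of [1]. The choice $s=1$ adds the momentum to the extrapolation step.

> **Algorithm 1.** Scaled Single Call Extra Gradient with Momentum
>
> **Input:** $z_0=w_0=z_{-1/2}$, $\gamma>0$, $\eta\ge0$, $p\in[0,1]$, $s\in\{0,1\}$. For $t=0,1,\dots$:
>
> 1. $z_{t+1/2}=z_t-\hat D_t^{-1}[\gamma F(z_{t-1/2})+s\eta(z_t-w_t)]$.
> 2. $z_{t+1}=z_t-\hat D_t^{-1}[\gamma F(z_{t+1/2})+\eta(z_t-w_t)]$.
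> 3. Independently of the past, set $w_{t+1}=z_t$ with probability $p$, and $w_{t+1}=w_t$ otherwise.

Fix a *tuning* $(\gamma,\eta,p)$. It may depend on all the constants above and on the accuracy $\varepsilon$. Define

$$\mathcal E_t=\sup\frac{\mathbb E\|z_t-z^*\|^2}{\|z_0-z^*\|^2},\qquad T(\varepsilon)=\inf\{T:\ \mathcal E_t\le\varepsilon\text{ for all }t\ge T\}.$$

The supremum is over starting points and over problems and scalings satisfying Assumptions 1 and 2. The tuning is *stable* if $\limsup_t\mathcal E_t<\infty$. Otherwise $T(\varepsilon)=\infty$.

Multiplying $\gamma,\eta,e,\Gamma,H_t$ by a common factor does not change the iterates, so we may normalize $e$. We write $m=\gamma\mu$, $\ell=\gamma L$ and $\delta_*=\min\{\delta,\ell\}$.

**Theorem 1.** There are absolute constants $c,C>0$ with the following property. Let $\chi\ge100$ and $e=1$. Every stable tuning has $\ell+\eta\le6$. If in addition $m\le c\delta_*$, then

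- (i) $\eta\ge c\delta_*$;
- (ii) $p\le C(\sqrt{\eta m}+\eta/\kappa)$;
- (iii) if $s=0$ and $p>0$, then $\min\{\delta,\eta\}\min\{\ell,\eta\}\le C(p+\sqrt{\eta m})$.

Short memory therefore forces the anchor to be strong and rarely refreshed. Such an anchor slows the method down.

**Theorem 2.** There are absolute constants $c,C>0$ such that, for $\chi\ge100$, $\varepsilon\le1/10$ and every tuning,

- for $s\in\{0,1\}$, $\quad T(\varepsilon)\ge c\,(\kappa+\kappa^{3/2}\sqrt{1-\beta})\log\frac1\varepsilon$;
- for $s=0$ and $1-\beta\ge C\kappa^{-1/3}$, $\quad T(\varepsilon)\ge c\,\kappa^2\log\frac1\varepsilon$.

Both theorems are proved using only quadratics with $d_x=d_y=6$ and deterministic periodic scalings.

**Corollary 1 (the range of [1]).** Let $\chi\ge100$, and let $\kappa$ exceed an absolute constant. Every stable tuning with $\eta\le ep$ satisfies $1-\beta\le C\gamma\mu/e\le6C/\kappa$, where $C$ is absolute.

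The hard scalings can also be generated by the problem itself. OASIS [14] and AdaHessian [15] use

$$H_t=\operatorname{diag}\big(v_t^x\odot\nabla^2_{xx}f(z_{t-1/2})v_t^x,\ \ v_t^y\odot\nabla^2_{yy}f(z_{t-1/2})v_t^y\big)$$

with Rademacher vectors $v_t^x,v_t^y$. OASIS uses the second rule in (2). AdaHessian uses the first, with $\beta$ replaced by $\beta_t=(\beta-\beta^{t+1})/(1-\beta^{t+1})$.

**Corollary 2 (OASIS and AdaHessian).** Let $\kappa\ge400$ and $e\le L/200$. Run Algorithm 1 with either preconditioner and exact derivatives, and define $\mathcal E_t$ over $C^\infty$ functions on $\mathbb R^7\times\mathbb R^6$ satisfying Assumption 1. Then both bounds of Theorem 2 hold, with absolute constants.

**Discussion.** The first two points give informal explanations of the exponents.

- Between refreshes, the iterate approaches the proximal point of the anchor with parameter $\gamma/\eta$. This point does not depend on the scaling. The proximal point method tolerates a mean relative error of order $\sqrt{m/\eta}$. The coin ends a fraction of about $p/\eta$ of the epochs too early, which forces $p\lesssim\sqrt{\eta m}$ and produces the exponent $3/2$.
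- For $s=0$, the extrapolation does not vanish at the proximal point. A moving scaling turns it into a systematic relative error, of order $\delta$ when $\ell\asymp1$. With $\eta\asymp\delta$, this error is tolerable only if $\delta^3\lesssim1/\kappa$.
- The function in Corollary 2 depends on the horizon. We do not claim the lower bounds for the gradient statistics used by Adam and RMSProp.

## 4 Make Scaled Methods Work with Any Memory

In this section, constants depend only on $\chi$.

**Theorem 3.** There are constants $c_\chi,C_\chi>0$ with the following property. Let Assumptions 1 and 2 hold with $e=1$, and let

$$\ell\le\tfrac1{10},\qquad m\le\eta\le\tfrac1{10},\qquad\eta\ge\min\{8\chi^3\delta,\,4\chi\ell\},\qquad(1-s)\eta^3\le c_\chi m.$$

- If $0<p\le\sqrt{c_\chi\eta m}$, then $\mathcal E_t\le C_\chi\exp\big(-\frac{pm}{4\eta}t\big)$.
- If line 3 instead refreshes the anchor at every $N$-th iteration, where $N\ge\frac{8\chi}{\eta}\log\frac{C_\chi\eta}{m}$, then $\mathcal E_t\le C_\chi\exp\big(-\frac{m}{4\eta N}t\big)$.

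**Corollary 3.** For $\varepsilon\le1/10$, a suitable tuning makes $T(\varepsilon)/\log(1/\varepsilon)$ of order at most

- $\kappa+\kappa^{3/2}\sqrt{1-\beta}$, if $s=1$, or if $s=0$ and $1-\beta\le c'_\chi\kappa^{-1/3}$;
- $\kappa^2$, if $s=0$, for every $\beta$;
- $\kappa\log(2+\kappa(1-\beta))$, if $s=1$ and the refresh is periodic.

The first two bounds match Theorem 2. The position of the jump is thereby determined up to a factor depending on $\chi$. We have not optimized the dependence on $\chi$.

## A TECHNICAL LEMMAS

### A.1 Linear problems

Let $A=S+R$ be a real matrix with $S\succeq mI$ symmetric, $R$ skew-symmetric and $\|A\|\le\ell$. Put

$$\gamma f(x,y)=\tfrac12x^\top Sx+x^\top Ry-\tfrac12y^\top Sy.$$

Then $\gamma F(x,x)=(Ax,Ax)$ and $\gamma F(x,-x)=(A^\top x,-A^\top x)$, so Assumption 1 holds. If both players have the same scaling, the subspace $x=y$ is invariant. We may therefore test the algorithm on $\gamma F(z)=Az$. Identifying $\mathbb C^3$ with $\mathbb R^6$, we may also take a complex matrix $A$ with a real diagonal scaling.

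Throughout Appendix A, scalings are deterministic and $z_t,z_{t+1/2},w_t$ denote the *means* of the iterates. Put

$$v_t=z_{t+1}-z_t,\qquad q_t=z_t-z_{t+1/2},\qquad d_t=z_t-w_t,\qquad g_t=Az_{t+1/2}.$$

Then $d_0=0$, $g_{-1}=Az_0$, and

$$\hat D_tv_t=-g_t-\eta d_t,\quad\hat D_tq_t=g_{t-1}+s\eta d_t,\quad g_t=A(z_t-q_t),\quad d_{t+1}=(1-p)d_t+v_t.\tag{4}$$

For a stable tuning, $z_t$ is bounded by Jensen's inequality. Then $w_t,v_t,d_t$ are bounded, and so are $g_t,q_t$ by (4). Their transforms $\tilde u(\rho)=\sum_{t\ge0}\rho^{-t}u_t$ are therefore analytic in $|\rho|>1$.

**Lemma 1.** If $e=1$, every stable tuning has $\ell+\eta\le6$.

**Proof.** Take the scalar problem $A=l\in[m,\ell]$, $\hat D_t=1$, $z_0=1$. Transforming (4) gives

$$\tilde v=(\rho-1+p)\tilde d,\quad\tilde g=-\tilde v-\eta\tilde d,\quad\tilde q=\frac{\tilde g}\rho+l+s\eta\tilde d,\quad\tilde g=l\Big(\frac{\tilde v+\rho}{\rho-1}-\tilde q\Big).$$

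With $h=p+\eta-1$, elimination yields $P(\rho)\tilde d=-l\rho[\rho-l(\rho-1)]$, where

$$P(\rho)=(\rho-1)(\rho+l)(\rho+h)+l\rho[\rho-1+p-s\eta(\rho-1)].$$

So a root of $P$ outside the closed unit disc must equal $l/(l-1)$. At that point $\rho+l=l\rho$, and

$$P(\rho)=l\rho[\rho(\rho-1+p)+(1-s)\eta(\rho-1)].$$

This is a rational function of $l$ that is positive for $l>1$, so it has finitely many zeros.

For all other $l\in[m,\ell]$, the three roots lie in the closed unit disc. The constant and quadratic coefficients of $P$ then give $lh\le1$ and $2l+h-1-sl\eta\le3$. The first inequality implies $l\eta\le1+l$. The second now gives $l+h\le5$, so $l+\eta\le6$. Let $l\to\ell$. $\square$

For the rest of Appendix A, let $\chi\ge100$ and **rescale to $e=1/60$**. Then $\Gamma\ge5/3$, and every stable tuning has

$$\ell+\eta\le1/10.\tag{5}$$

**Lemma 2.** Under (5), for $\varepsilon\le1/10$, we have $T(\varepsilon)\ge\frac cm\log\frac1\varepsilon$. If $\eta\ge m$, then also $T(\varepsilon)\ge\frac{c\eta}{pm}\log\frac1\varepsilon$, read as $\infty$ for $p=0$. Here $c>0$ is absolute.

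**Proof.** Take $A=m$, $\hat D_t=1$, $z_0=1$. We have $w_t\ge0$ and $0\le z_{t-1/2}\le2z_t$ for all $t$. Indeed, these inequalities at time $t$ give

$$0\le z_{t+1/2}\le z_t+s\eta(w_t-z_t)\le z_t+\eta w_t,$$

and hence $z_{t+1}\ge(1-\eta-m)z_{t+1/2}$, which closes the induction. With $\eta'=\eta(1-sm)$, the same display gives

$$z_{t+1}\ge(1-m-\eta')z_t+\eta'w_t,\qquad w_{t+1}=pz_t+(1-p)w_t.$$

All coefficients are nonnegative. By induction, $z_t\ge k(1-r)^t$ and $w_t\ge(1-r)^t$ for each of the pairs

$$(k,r)=(1,m),\qquad(k,r)=\Big(\frac{\eta'}{\eta'+m},\frac{pm}{\eta'+m}\Big).$$

If $\eta\ge m$, the second pair has $k^2>1/5$ and $r\le\min\{0.6,\,2pm/\eta\}$. Both claims follow from $\mathcal E_t\ge z_t^2$. $\square$

### A.2 A three-phase scaling

Let $a>0$ be a sufficiently small absolute constant. All $O(\cdot)$ constants in the rest of Appendix A are absolute and independent of $a$.

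Take a multiple $N$ of $3$ with $\nu=2\pi/N\le2\delta$. On $\mathbb C^3$, define

$$\hat D_t=\operatorname{diag}\big(1+2a\cos(\nu t+2\pi j/3)\big)_{j=0,1,2}.$$

We have $\|\hat D_t-\hat D_{t-1}\|\le4a\delta$. Solving either rule (2) for $H_t$, with $D_t=\hat D_t$, gives $H_t=I+O(a)$. Thus the scaling is admissible. The same holds if $\beta$ is replaced by any $\beta_t\in[0,\beta]$.

Let $\phi_k=3^{-1/2}(\exp(2\pi ijk/3))_{j=0,1,2}$. Then

$$\hat D_t\phi_k=\phi_k+a\exp(i\nu t)\phi_{k+1}+a\exp(-i\nu t)\phi_{k-1}.$$

Set $z_0=\phi_0$ and $A\phi_k=\alpha_k\phi_k$, where $\alpha_k$ depends on $k$ modulo $3$. This $A$ is admissible if $\operatorname{Re}\alpha_k\ge m$ and $|\alpha_k|\le\ell$.

Suppose that the tuning is stable, and let $|\rho|>1$. For $k\in\mathbb Z/N\mathbb Z$, put $\rho_k=\rho\exp(ik\nu)$. Let $V_k,Q_k,G_k$ be the $\phi_k$-coordinates of $\tilde v(\rho_k),\tilde q(\rho_k),\tilde g(\rho_k)$. Let $\iota_k=1$ if $3\mid k$ and $\iota_k=0$ otherwise, and define

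$$\Lambda_k=\frac\eta{\rho_k-1+p},\qquad B_k=-\frac{\iota_k\alpha_0\rho_k}{\rho_k-1},\qquad\sigma_k=1+\Lambda_k+\frac{\alpha_k}{\rho_k-1}.$$

Transforming (4) gives

$$(1+\Lambda_k)V_k+a(V_{k-1}+V_{k+1})=-G_k,\tag{6}$$

$$Q_k+a(Q_{k-1}+Q_{k+1})=G_k/\rho_k+\iota_k\alpha_0+s\Lambda_kV_k,\tag{7}$$

$$G_k=\frac{\alpha_kV_k}{\rho_k-1}-B_k-\alpha_kQ_k.\tag{8}$$

Combining (6) and (8),

$$\sigma_kV_k+a(V_{k-1}+V_{k+1})=B_k+\alpha_kQ_k.\tag{9}$$

The inequality $\operatorname{Re}(1/\xi)<-1$ is equivalent to $|\xi+1/2|<1/2$. For $\xi=\rho_k-1+p$, it would give $|\rho_k|<1$. Hence $\operatorname{Re}\Lambda_k\ge-\eta\ge-0.1$, and

$$|1+\Lambda_k|\ge\max\{0.9,|\Lambda_k|\}.\tag{10}$$

Write $\|V\|=\max_k|V_k|$, and likewise for $Q$ and $G$. Taking maxima in (6) and (7), we obtain

$$\|V\|+\max_k|(1+\Lambda_k)V_k|=O(\|G\|),\qquad\|Q\|=O(\|G\|+1).\tag{11}$$

Each of the next two proofs assumes stability and constructs a function $\Phi(\zeta)$ that is analytic on $|\zeta-1|\le1/2$, vanishes at $\zeta=1$, and equals $1+O(a)$ on the boundary. For small $a$, this contradicts the mean value property.

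**Lemma 3.** Let $\theta=\pi/N\le\delta$ with $3\mid N$. Suppose that $m\le a^2\theta$, $2M\theta\le\ell$, and one of the following holds:

- (I) $M=1$, $\eta\le a^2\theta$ and $\theta\le a^2$;
- (II) $p>0$, $M=1+\eta/p$ and $M\theta\le a^2p$.

Then the tuning is not stable.

**Proof.** Assume stability. By (5), $M^2\theta\le2a^2$ in both cases. Choose

$$\alpha_0=m+iM\theta,\quad\alpha_1=m-iM\theta,\quad\alpha_2=m,\qquad\rho=\exp\big(\theta(-i+a\zeta/M)\big).$$

Then $|\alpha_k|\le1.01M\theta$ and $|\rho|>1$. The argument of $\rho_k$ is $(2k-1)\theta+O(a\theta)$. So $|\rho_k-1|\ge0.9\theta$ for all $k$, and $|\rho_k-1|\ge2.9\theta$ for $k\ne0,1$.

*Indices $0$ and $1$.* Here $1+\Lambda_k=M+O(a^2)$. In case (I) this follows from $|\Lambda_k|\le\eta/|\operatorname{Im}\rho_k|$, and in case (II) from $\Lambda_k=(\eta/p)(1+O(\theta/p))$. Also

$$\rho_k-1=\theta\big((2k-1)i+a\zeta/M+O(\theta)\big).$$

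Therefore

$$\sigma_0=ia\zeta+O(a^2),\qquad\sigma_1=-ia\zeta+O(a^2),\qquad B_0=M+O(a),\qquad B_1=0.$$

*Other indices.* We claim that $|(1+\Lambda_k)(\rho_k-1)|\ge1.3M\theta$. By (10), the left side is at least $2.6\theta$, which suffices for $M\le2$. If $M>2$, we are in case (II), and (10) bounds it below by

$$|\Lambda_k||\rho_k-1|\ge\frac{2.9\,\theta\eta}{2.9\,\theta+p}\ge2.8(M-1)\theta.$$

The claim follows and gives $|\sigma_k|\ge1/6$. Moreover, $B_k=O(M)$.

*Conclusion.* Put $X=\|V\|+M/a$. By (8), $\|G\|=O(MX)+O(M\theta)\|Q\|$. With (11), this gives $\|Q\|=O(MX)$, so $\alpha_kQ_k=O(a^2X)$ for every $k$. Equation (9) now yields $V_k=O(aX)$ for $k\ne0,1$. For $k=0,1$, it then reads

$$ia\zeta V_0+aV_1=M+O(a^2X),\qquad aV_0-ia\zeta V_1=O(a^2X).$$

Thus $a(1-\zeta^2)V_1=M+O(a^2X)$ and $V_0=i\zeta V_1+O(aX)$.

On the circle $|\zeta-1|=1/2$, we have $|1-\zeta^2|\ge3/4$. Hence $X=O(M/a)+O(aX)$ there, and so $X=O(M/a)$. The function $\Phi=(a/M)(1-\zeta^2)V_1$ gives the contradiction. $\square$

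**Lemma 4.** Let $s=0$ and $p>0$. Suppose that $\nu=2\pi/N\le\min\{\delta,a\eta\}$ with $3\mid N$, that $0<b\le\min\{\ell,a\eta\}$, and that

$$h:=a^3\nu b\ge p+\sqrt{\eta m}.$$

Then the tuning is not stable.

**Proof.** Assume stability. Put $\tau=a^2\nu b/\eta$ and $K=\eta/p$. The hypotheses and (5) give

$$h=a\tau\eta,\qquad\tau\le a^3b,\qquad b\le a,\qquad m\le a\tau h,\qquad1/K\le a\tau,\qquad p\le a^3\nu.$$

Choose

$$\alpha_0=m-ih,\quad\alpha_1=b,\quad\alpha_2=m,\qquad\rho=1+\frac hK(i+\tau\zeta).$$

Then $\operatorname{Re}\alpha_k\ge m$, $|\alpha_k|\le b$ and $|\rho|>1$. Put $X=\|G\|+K/\tau$, so all quantities in (11) are $O(X)$.

*Index $0$.* Since $|\rho-1|=O(a\tau p)$,

$$1+\Lambda_0=K(1+O(a\tau)),\qquad\frac{\alpha_0}{\rho-1}=K(-1-i\tau\zeta+O(a\tau)).$$

Using also (6), we get

$$\sigma_0=K(-i\tau\zeta+O(a\tau)),\qquad B_0=K(1+O(a)),\qquad KV_0=-G_0+O(aX).\tag{12}$$

In particular, $V_0=O(a^4bX)$.

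*Indices $k\ne0$.* Here $|\rho_k-1|\ge\nu/2$, so $B_k=O(a^3b)$ and $\Lambda_k(\rho_k-1)=\eta(1+O(a))$. Since $|\rho_k|>1$, we have $|\rho_k-1+\eta|\ge\eta$, while $|\alpha_k|\le a\eta$. It follows that both $1+\Lambda_k$ and $\sigma_k$ have the form

$$\frac{\rho_k-1+\eta}{\rho_k-1}\,(1+O(a)).$$

Consequently $|\sigma_k|\ge1/2$, $|\alpha_k/(\rho_k-1)|=O(a)|1+\Lambda_k|$, and

$$1/\sigma_{\pm1}=\pm(i\nu/\eta)(1+O(a)).\tag{13}$$

For $k\ne0$, equation (8) now gives $G_k=O(aX)$, and (7) gives $Q_k=O(aX)$. Taking the maximum over $k\ne0$ in (9), we get $\sigma_kV_k=O(abX)$. Hence $V_k=O(abX)$ and, by (6), $G_k=O(abX)$ for $k\ne0$.

*Conclusion.* Equation (7) at $k=0,1$ gives

$$Q_0=G_0+O(aX),\qquad Q_1=-aG_0+O(a^2X).$$

Since $\alpha_1=b$ and $\alpha_{-1}=m$, equation (9) at $k=\pm1$ gives

$$\sigma_1V_1=-abG_0+O(a^2bX),\qquad\sigma_{-1}V_{-1}=O(a^2bX).$$

By (13), $a(V_1+V_{-1})=-i\tau G_0+O(a\tau X)$. Substitute this, (12) and $\alpha_0Q_0=O(a\tau X)$ into (9) at $k=0$:

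$$i\tau(\zeta-1)G_0=K+O(a\tau X).$$

On the circle $|\zeta-1|=1/2$, it follows that $X=O(K/\tau)+O(aX)$, so $X=O(K/\tau)$. The function $\Phi=i(\tau/K)(\zeta-1)G_0$ gives the contradiction. $\square$

## B MISSING PROOFS

In B.1 and B.2 we keep the normalization $e=1/60$, which affects Theorem 1 only through its absolute constants. The constant $a$ is now fixed, and $\lesssim$ hides absolute constants.

### B.1 Proof of Theorem 1

The first claim is Lemma 1. For every $x\in(0,1]$, the interval $[x/2,x]$ contains numbers of each of the forms $\pi/N$ and $2\pi/N$ with $3\mid N$. This justifies the choices below.

Take a stable tuning with $m\le c\delta_*$, where $c=a^4/2$.

(i) If $\eta<c\delta_*$, then Lemma 3(I) applies with $\theta\in[a^2\delta_*/2,a^2\delta_*]$. Hence $\eta\ge c\delta_*\ge m$.

(ii) Suppose that $p>4a^{-4}(\sqrt{\eta m}+\eta/\kappa)$. Then $m\le a^4p/4$, $m\eta/p\le a^8p/16$ and $\eta/p\le a^4\kappa/4$. Choose $\theta\in[m/a^2,2m/a^2]$, so that $\theta\le a^2\delta_*$. With $M=1+\eta/p$,

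$$M\theta\le a^2\ell+\frac{a^2\ell}2\le\frac\ell2,\qquad M\theta\le\frac2{a^2}\Big(m+\frac{m\eta}p\Big)\le a^2p.$$

Lemma 3(II) contradicts stability.

(iii) Choose $\nu\in[\frac a2\min\{\delta,\eta\},a\min\{\delta,\eta\}]$ and $b=a\min\{\ell,\eta\}$. By Lemma 4, stability requires

$$\tfrac12a^5\min\{\delta,\eta\}\min\{\ell,\eta\}\le a^3\nu b<p+\sqrt{\eta m}.\qquad\square$$

### B.2 Proof of Theorem 2

We may assume that $\mathcal T=T(\varepsilon)/\log(1/\varepsilon)$ is finite, so the tuning is stable. Lemma 2 and (5) give $\mathcal T\gtrsim1/m\gtrsim\kappa$.

Let $c$ be as in B.1. If $m>c\delta_*$, then either $\kappa<1/c$ or $\delta<m/c$. In both cases $\delta\kappa\le1/c$. The first bound follows, and the hypothesis of the second fails for large $C$.

Now let $m\le c\delta_*$. By (i), $\eta\ge m$, so Lemma 2 gives $p>0$ and $\mathcal T\gtrsim\eta/(pm)$. By (ii), either $p\lesssim\eta/\kappa$ or $p\lesssim\sqrt{\eta m}$. In the former case $\mathcal T\gtrsim\kappa/m\gtrsim\kappa^2$, which proves both bounds. In the latter,

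$$\mathcal T\gtrsim\frac{\sqrt\eta}{m^{3/2}}=\kappa^{3/2}\sqrt{\frac\eta{\ell^3}}.\tag{14}$$

Since $\eta\gtrsim\delta_*\ge\delta\ell^3$, the first bound follows.

For the second bound, let $s=0$ and $\delta\ge C\kappa^{-1/3}$. By (14), it suffices to show $\eta/\ell^3\gtrsim\kappa$. Condition (iii) gives

$$\min\{\delta,\eta\}^2\min\{\ell,\eta\}^2\lesssim\eta\ell/\kappa.$$

- If $\eta\ge\max\{\delta,\ell\}$, then $\eta/\ell\gtrsim\delta^2\kappa\gtrsim\kappa^{1/3}$. As $\eta\le1$, we get $\eta/\ell^3\ge(\eta/\ell)^3\gtrsim\kappa$.
- Otherwise the product of the two minima is $\eta\min\{\delta_*,\eta\}\gtrsim\eta\delta_*$. Hence $\delta_*^3\lesssim\eta\delta_*^2\lesssim\ell/\kappa$. For large $C$, this excludes $\delta_*=\delta$. So $\delta_*=\ell$, $\ell^2\lesssim1/\kappa$, and $\eta/\ell^3\gtrsim\ell^{-2}\gtrsim\kappa$. $\square$

### B.3 Proof of Corollary 1

Let $e=1$. If $m\le c\delta_*$, Theorem 1 gives $0<\eta\le p\le C(\sqrt{\eta m}+\eta/\kappa)$. For $\kappa\ge2C$ this implies $\eta\lesssim m$, and so $\delta_*\lesssim m$ by (i). Thus $\delta_*\lesssim m$ in every case. Since $\ell=\kappa m$, for large $\kappa$ we must have $\delta_*=\delta$. Finally, $m\le6/\kappa$. $\square$

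### B.4 Proof of Corollary 2

Consider any quadratic instance of Appendix A for the constants $2\mu$, $L/2$, $e'=L/200$, $\Gamma'=L/2$. Its prescribed statistics $H_t$ have entries in $[L/200,L/2]\subset[2\mu,L/2]$, also with the AdaHessian weights $\beta_t\le\beta$. Clipping at $e\le e'$ is inactive. It suffices to reproduce its error ratio, arbitrarily accurately, at any given time $T$. The proof of Theorem 2 then applies with $\kappa/4$ in place of $\kappa$.

*Separating the query points.* Add the term $\alpha x_7^2/2$ with $\alpha\in[2\mu,L/2]$. Give this coordinate an arbitrarily small nonzero initial value and a constant scaling $h\in[L/200,L/2]$ with $\eta\ne2h$.

For each sequence of coin flips, the new coordinate of $z_{t-1/2}$ is a polynomial in $\alpha$ of degree exactly $t$. This is clear for $t=0,1$. Afterwards, lines 1–2 of the algorithm multiply the leading term by $-(2-s\eta/h)\gamma\alpha/h$ at each step. So for all but finitely many $\alpha$, the finite sets

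$$\mathcal P_t=\{\text{possible values of }z_{t-1/2}\},\qquad0\le t\le T,$$

are disjoint. Fix such an $\alpha$ and call the resulting quadratic $f_0$.

*Prescribing the Hessians.* Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $M_t=\operatorname{diag}(H_t^x,-H_t^y)$, where $H_t^x,H_t^y$ are the blocks of $H_t$, and define

$$f(z)=f_0(z)+\frac12\sum_{t\le T}\sum_{u\in\mathcal P_t}\psi(\omega\log\|z-u\|)\,(z-u)^\top(M_t-\nabla^2f_0)(z-u).$$

For small $\omega>0$, the supports of the summands are disjoint. Differentiating the cutoff shows that $\nabla^2f$ is everywhere within $O(\omega L)$ of a convex combination of $\nabla^2f_0$ and some $M_t$. For each of these Hessians, the corresponding Jacobian of $F$ has norm at most $L/2$ and symmetric part at least $2\mu I$. Thus $f$ satisfies Assumption 1 when $\omega$ is small. Its saddle point is still $0$, because $0$ is either one of the centers or lies outside all supports.

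At $u\in\mathcal P_t$, we have $\nabla f(u)=\nabla f_0(u)$ and $\nabla^2f(u)=M_t$. This Hessian is diagonal, so the estimator returns $M_t$ for all Rademacher vectors. The sign of the $y$-block disappears in $\hat D_t$. By induction, the run on $f$ coincides with the prescribed run on $f_0$ up to time $T$, for every sequence of coin flips. $\square$

### B.5 Proof of Theorem 3

Here $e=1$, $z^*=0$, $G=\gamma F$ and $r=m/\eta\le1$. Constants $c,C,C_1$ depend only on $\chi$.

For an anchor $w$, let $u$ be the unique solution of $G(u)=\eta(w-u)$, and put $\Delta=\|w-u\|$. Monotonicity shows that $w\mapsto u$ and $w\mapsto w-u$ are nonexpansive. Expanding $\|u+G(u)/\eta\|^2$ gives

$$(1+2r)\|u\|^2+\Delta^2\le\|w\|^2.\tag{15}$$

**Lemma 5.** Suppose that $w_t=w$ for $t_0\le t<t_1$, and let $E_t=\|z_t-u\|+\|z_{t-1/2}-u\|$. On every sample path,

$$E_t\le C\Big(1-\frac\eta{8\chi}\Big)^{t-t_0}E_{t_0}+C(1-s)\eta\Delta,\qquad t_0\le t\le t_1.$$

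**Proof.** Put $\bar z=z-u$, $\bar g_t=G(z_{t+1/2})-G(u)$, $b=(1-s)G(u)$ and $\lambda=\eta/(4\chi)$. Then $\|b\|=(1-s)\eta\Delta$, and

$$\bar z_{t+1/2}=\bar z_t-\hat D_t^{-1}(s\eta\bar z_t+\bar g_{t-1}+b),\qquad\bar z_{t+1}=\bar z_t-\hat D_t^{-1}(\eta\bar z_t+\bar g_t).$$

*Case $\eta\ge4\chi\ell$.* Let $R_t=\|\bar z_t\|+\lambda\|\bar z_{t-1/2}\|$. Since $\ell\le\lambda$, we have $\|\bar z_{t+1/2}\|\le R_t+\|b\|$. Since $\|I-\eta\hat D_t^{-1}\|\le1-4\lambda$,

$$R_{t+1}\le(1-4\lambda)\|\bar z_t\|+2\lambda\|\bar z_{t+1/2}\|\le(1-2\lambda)R_t+2\lambda\|b\|.$$

Iterate this, and use $R_{t_0}\le E_{t_0}$ and $E_t\le R_t+R_{t-1}+\|b\|$ for $t>t_0$.

*Case $\eta\ge8\chi^3\delta$.* By (3), $\hat D_{t+1}\preceq(1+\lambda)\hat D_t$ and $\|\hat D_{t+1}^{-1}-\hat D_t^{-1}\|\le\lambda$. Write $\|v\|_t^2=\langle v,\hat D_tv\rangle$, and define

$$\zeta_t=\bar z_t-\hat D_t^{-1}b,\qquad\pi_t=\zeta_t-\bar z_{t-1/2},\qquad q_t=\zeta_t-\bar z_{t+1/2},$$

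$$\zeta_t^+=\zeta_t-\hat D_t^{-1}(\eta\zeta_t+\bar g_t),\qquad\pi_t^+=\zeta_t^+-\bar z_{t+1/2}.$$

Then

$$\zeta_{t+1}-\zeta_t^+=\pi_{t+1}-\pi_t^+=(\hat D_t^{-1}-\hat D_{t+1}^{-1}-\eta\hat D_t^{-2})b,$$

which has norm at most $2\eta\|b\|$. Since $sb=0$, we also have $q_t=\hat D_t^{-1}(s\eta\zeta_t+\bar g_{t-1})$ and $\pi_t^+=-\hat D_t^{-1}((1-s)\eta\zeta_t+\bar g_t-\bar g_{t-1})$. Hence

$$\|\pi_t^+\|_t^2\le2\eta^2\|\zeta_t\|^2+4\ell^2(\|\pi_t\|^2+\|q_t\|^2).$$

Expanding squares gives

$$\|\zeta_t^+\|_t^2=\|\zeta_t\|_t^2-2\langle\eta\zeta_t+\bar g_t,\bar z_{t+1/2}\rangle-\|q_t\|_t^2+\|\pi_t^+\|_t^2.$$

Here $\langle\bar g_t,\bar z_{t+1/2}\rangle\ge0$ and $2\langle\zeta_t,\bar z_{t+1/2}\rangle\ge\|\zeta_t\|^2-\|q_t\|^2$. With $R_t^2=\|\zeta_t\|_t^2+\|\pi_t\|_t^2$, we obtain

$$\begin{aligned}\|\zeta_t^+\|_t^2+\|\pi_t^+\|_t^2&\le\|\zeta_t\|_t^2-(\eta-4\eta^2)\|\zeta_t\|^2-(1-\eta-8\ell^2)\|q_t\|^2+8\ell^2\|\pi_t\|^2\\&\le(1-2\lambda)R_t^2.\end{aligned}$$

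Passing to the next norm yields $R_{t+1}\le(1-\lambda/2)R_t+C\eta\|b\|$. Iterate this, and use $E_t\le C(R_t+\|b\|)$ and $R_{t_0}\le C(E_{t_0}+\|b\|)$. $\square$

**Epochs.** Let epoch $j$ consist of the iterations $t_j\le t<t_{j+1}=t_j+N_j$, where $t_0=0$ and the last iteration of each epoch performs a refresh. Denote its anchor by $W_j$, so $W_{j+1}=z_{t_{j+1}-1}$. Let $u_j,\Delta_j,E_t^{(j)}$ be the corresponding quantities. The length $N_j$ is geometric or constant, and it is independent of the history $\mathcal F_j$ before the epoch. Put

$$X_j=\Big(1-\frac\eta{8\chi}\Big)^{N_j}+(1-s)\eta\le2,\qquad\xi=\mathbb EX_j.$$

For the geometric law, the first term has mean at most $8\chi p/\eta$. For periodic refresh, it is at most $r/C_\chi$. Also $(1-s)\eta\le\sqrt{c_\chi r}$. By choosing $c_\chi$ small and $C_\chi$ large, we can therefore ensure $\xi\le c\sqrt r$ for any prescribed $c>0$.

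For a sufficiently large $C_1$, define

$$S_0=3\Delta_0,\qquad S_{j+1}=4\Delta_j+\big(C_1X_j+\tfrac14\big)S_j.$$

We claim that

$$E^{(j)}_{t_j}+\Delta_j\le S_j,\qquad\|W_{j+1}-u_j\|\le C_1X_jS_j.\tag{16}$$

The first inequality holds for $j=0$. If it holds for $j$, Lemma 5 bounds $E_t^{(j)}$ by $CX_jS_j$ at $t=t_{j+1}-1$ and at $t=t_{j+1}$. This gives the second inequality, and also $\|W_{j+1}-W_j\|\le\Delta_j+CX_jS_j$. By nonexpansiveness,

$$E^{(j+1)}_{t_{j+1}}+\Delta_{j+1}\le E^{(j)}_{t_{j+1}}+\Delta_j+3\|W_{j+1}-W_j\|\le4\Delta_j+4CX_jS_j.$$

Taking $C_1\ge4C$ completes the induction.

**Contraction.** Let $\Psi_j=\|W_j\|^2+S_j^2/100$. By (16),

$$\Psi_{j+1}\le\varphi_j:=(\|u_j\|+C_1X_jS_j)^2+S_{j+1}^2/100.$$

Take the conditional expectation, use $\mathbb EX_j^2\le2\xi$, and then apply Young's inequality:

$$\mathbb E[\varphi_j\mid\mathcal F_j]\le(1+r)\|u_j\|^2+C_1^2\Big(\frac{\xi^2}r+2\xi\Big)S_j^2+\frac3{100}\Big(16\Delta_j^2+2C_1^2\xi S_j^2+\frac{S_j^2}{16}\Big).$$

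For $\xi\le c\sqrt r$ with $c$ small, this is at most $(1+r)\|u_j\|^2+\Delta_j^2/2+S_j^2/200$. By (15), it is therefore at most $(1-r/3)\Psi_j$.

**From epochs to iterations.** Put $\omega=pr/4$ for random refresh and $\omega=r/(4N)$ for periodic refresh. In both cases $\mathbb E\exp(\omega N_j)\le1+r/3$; for the geometric law, use $\mathbb E\exp(\omega N_j)\le p/(p-\omega)$.

Given $\mathcal F_j$, the variable $\varphi_j$ is a nonincreasing function of $N_j$, while $\exp(\omega N_j)$ is increasing. Their conditional covariance is thus nonpositive, and $\exp(\omega t_j)\Psi_j$ is a supermartingale.

Fix $t$ and let $J=\min\{j:t_j>t\}$, a stopping time bounded by $t+1$. By Lemma 5, (16) and $S_{J-1}\le4S_J$,

$$\|z_t\|\le\|W_J\|+\|W_J-u_{J-1}\|+\|z_t-u_{J-1}\|\le\|W_J\|+CS_{J-1}\le C\sqrt{\Psi_J}.$$

Optional stopping gives $\mathbb E\|z_t\|^2\le C\exp(-\omega t)\Psi_0$. Since $\Psi_0\le2\|z_0\|^2$, both claims follow. $\square$

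### B.6 Proof of Corollary 3

Take $p=\sqrt{c_\chi\eta m}$, or the smallest $N$ allowed in Theorem 3. That theorem bounds $T(\varepsilon)/\log(1/\varepsilon)$ by

$$O\Big(\frac1m\sqrt{\frac\eta m}\Big)\ \text{ for random refresh},\qquad O\Big(\frac1m\log\frac{2\eta}m\Big)\ \text{ for periodic refresh}.$$

Let $\ell_0$ be a sufficiently small constant depending on $\chi$.

First choose $\ell=\ell_0$ and $\eta=\min\{m+8\chi^3\delta,\,4\chi\ell\}$. Then $1/m=O(\kappa)$ and $\eta/m=O(1+\kappa\delta)$. All hypotheses of Theorem 3 hold for $s=1$. For $s=0$,

$$\eta^3\le4m^3+4(8\chi^3\delta)^3\le c_\chi m$$

as soon as $\delta\le c'_\chi\kappa^{-1/3}$ with $c'_\chi$ small. This proves the first and third claims.

For the second claim, choose $\ell=\ell_0/\sqrt\kappa$ and $\eta=4\chi\ell$. Then $\eta^3=64\chi^3\ell_0^2m\le c_\chi m$ for every $\beta$. Since $1/m=O(\kappa^{3/2})$ and $\eta/m=O(\kappa)$, the bound is $O(\kappa^2)$. $\square$
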